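# Inverse Correlated Equilibrium for Repeated Games: Universality and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse correlated equilibrium predicts joint behavior by maximizing entropy among behaviors that have no more regret than a demonstration under any linear utility function. In a matrix game, these behaviors form a polytope. We determine what can happen when the game is repeated forever, with perfect monitoring, rational data and any fixed rational discount factor. For a finite-state demonstration, the admissible first-round distributions form a convex set cut out by a recursively enumerable list of linear inequalities. Conversely, every such set of distributions containing a rational point arises in a two-player game with sufficiently many actions and features. The possible maximum entropies are therefore exactly the nonnegative upper semicomputable reals.

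The phenomenon persists when utilities are known. Every convex body of the same kind is a projection of the equilibrium payoff set of a repeated game with sufficiently many players, and equilibrium payoffs are undecidable with three players. Both statements hold for correlated equilibria and for pure subgame-perfect equilibria with public randomization. For the latter, three players is the minimum. All of these results concern exact incentive constraints.

## 1 Introduction

An observer who does not know what a group of agents wants can still use their rationality to predict what they will do. Waugh, Ziebart and Bagnell [17] require a prediction to *preserve the quality* of a demonstration: under every utility function linear in known features, no player may have more regret than in the demonstration. In a matrix game this defines a polytope [18], whose maximum entropy point has a minimax log-loss guarantee. They leave sequential and stochastic games as future work.

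In this work, we study the simplest infinite-horizon case, a single matrix game repeated with discounting. The problem remains convex, but the polytope can become any convex set whose bounding inequalities a program can list, provided it contains a rational point (Theorem 1). This characterizes the possible maximum entropies. It also shows that no algorithm comes within a constant of the minimax first-round log-loss on all instances. The entropy characterization parallels that of Hochman and Meyerovitch for multidimensional shifts of finite type [8]. The obstacle differs from the one identified by Tang et al. [15], that demonstrations hide the responses to deviations: our learner is given those responses.

We then turn to known utilities, where maximum entropy equilibria of dynamic games were studied in [19]. Equilibrium payoff sets are greatest fixed points [2], and several methods approximate them by iteration [10, 13]. Gan and Majumdar [6] give an algorithm that slightly relaxes the incentive constraints, and prove NP-hardness without that relaxation. For pure strategies with public randomization, two-player payoff sets are polygons [3], whereas three-player sets can have infinitely many extreme points [1]. We characterize the full-dimensional projections of correlated equilibrium payoff sets, realize all of them in pure strategies (Theorem 2), and prove undecidability with three players (Theorem 3).

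Earlier undecidability results concern Nash equilibria of undiscounted stochastic games [16] and deterministic strategies in multi-objective stochastic games [4]. Our games are discounted and have one state, and their solution sets are convex.

After reviewing the background, we treat unknown utilities and then known utilities. We close with the limits of these results.

## 2 Background

### 2.1 Game Theory

Throughout, $\delta\in(0,1)$ is an arbitrary fixed rational number.

**Definition 1.** *A **repeated game with linear utilities** has finitely many players, finite action sets $A_i$, joint-actions $\mathcal A=\times_iA_i$, and features $f_i:\mathcal A\to\mathbb Q^K$. Under weights $w\in\mathbb R^K$, player $i$ receives $\sum_{t\ge0}\delta^t\langle f_i(a^t),w\rangle$.*

**Definition 2.** *A **policy** $\pi$ maps each history to a distribution over recommended joint-actions. Each player privately learns its own recommendation and then acts. Recommendations and actions become public after the round. The **play** of $\pi$ is the law of $(a^0,a^1,\dots)$ when everyone obeys, and its **opening** is the law of $a^0$.*

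A *deviation* $g$ for player $i$ maps each history and current recommendation to an action. Write $\Phi_i(\pi,g)=\mathbb E\sum_t\delta^tf_i(a^t)$ when $i$ uses $g$ and the others obey, and $\Phi_i(\pi)$ when everyone obeys.

**Definition 3.** *The **regret** of player $i$ is*
$$\mathrm R_i(\pi|w)=\sup_g\,\langle\Phi_i(\pi,g)-\Phi_i(\pi),w\rangle .$$
*A policy is a **correlated equilibrium** for $w$ if every player has zero regret.*

For one round, this is swap regret. It is measured from the start of the game, so it does not require threats to be credible. A history is *on path* if it has positive probability under obedience. A correlated equilibrium remains one after every on-path history. By Kuhn's theorem, a hidden lottery between policies is equivalent to a policy, and regret is convex under such lotteries.

When utilities are known and rational, let $V$ be the set of correlated equilibrium payoff vectors. Let $V_{\rm pure}$ be the set of payoffs of pure subgame-perfect equilibria with public randomization. A policy can simulate the public device and the players' strategies, so $V_{\rm pure}\subseteq V$. The Nash and subgame-perfect payoff sets for mixed strategies with public randomization lie between the two.

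### 2.2 The Principle of Maximum Entropy

**Definition 4.** *The **entropy** of a policy is $H(\pi)=(1-\delta)\sum_{t\ge0}\delta^tH(a^t\mid a^0,\dots,a^{t-1})$, evaluated under its play.*

Let $\Delta_m$ be the set of distributions on $m$ symbols.

**Lemma 1** (from [7])**.** *If $D\subseteq\Delta_m$ is nonempty, closed and convex, its maximum entropy point $x^*$ minimizes the worst-case log-loss $\max_{x\in D}\sum_s-x_s\log y_s$ over forecasts $y$. The minimum is $H(x^*)$.*

### 2.3 Computability

**Definition 5.** *A convex set is **effectively closed** if it is the intersection of a recursively enumerable family of rational closed halfspaces. A real number is **upper semicomputable** if it is the infimum of a computable sequence of rationals.*

Such a number need not be computable. An example is the sum of $4^{-n}$ over those $n$ for which the $n$th Turing machine never halts.

**Lemma 2** (Davis, Putnam, Robinson and Matiyasevich [11])**.** *From a program enumerating $S\subseteq\mathbb N^j$, one can compute an integer polynomial $q$ such that $c\in S$ if and only if $q(c,n')=0$ for some tuple $n'$ of natural numbers.*

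We also use Kleene's recursion theorem and Tarski's decision procedure for the first-order theory of the reals. Finally, there is a fixed two-counter program for which halting, as a function of the initial counters, is undecidable [12].

## 3 The Inverse Correlated Equilibrium Problem

The following extends the problem of [17] to repeated play.

**Problem** (Repeated Inverse Correlated Equilibrium)**.** *An instance is a repeated game with linear utilities and a **demonstration** $\tilde\pi$, a policy given by a finite automaton with rational probabilities. We seek the largest entropy $H^*$ of a policy with the following property.*

**Property 1.** *A policy $\pi$ **preserves the quality** of $\tilde\pi$ if $\mathrm R_i(\pi|w)\le\mathrm R_i(\tilde\pi|w)$ for every player $i$ and every $w\in\mathbb R^K$.*

**Theorem 1.**

1. *In every instance, the openings of quality-preserving policies form an effectively closed convex set containing a rational point.*
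2. *Conversely, let $D\subseteq\Delta_m$ be an effectively closed convex set containing a rational point $\tilde\sigma$. There is a two-player instance with a set $\Sigma$ of $m$ joint-actions such that the quality-preserving plays are exactly the processes on $\Sigma$ whose next-action law, after every on-path history, lies in $D$.*

*In part 2, the demonstration has one round of memory, and its play consists of independent draws from $\tilde\sigma$. The instance, including its numbers of actions and features, is computed from $\tilde\sigma$ and a program enumerating the inequalities of $D$.*

### 3.1 Approximation from Above

**Lemma 3.** *Let $J$ be the entropy, or a rational linear function of the opening or of the vectors $\Phi_i(\pi)$. The maximum of $J$ over quality-preserving policies is attained and is upper semicomputable, uniformly in the instance and $J$. The same holds over the correlated equilibria for a given rational $w$.*

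*Proof.* Let a superscript $n$ denote truncation to $n$ rounds. We can compute $C$ such that truncation changes $J$, and each regret with $\|w\|_1\le1$, by at most $C\delta^n$. These functions are therefore continuous on the space of policies, a compact product of simplices. In particular, the quality-preserving set $\mathcal C$ is compact.

Let $\mathcal C_n$ consist of the policies with
$$\mathrm R_i^n(\pi|w)\le\mathrm R_i^n(\tilde\pi|w)+2C\delta^n\qquad\text{for all }i\text{ and }\|w\|_1\le1 .$$
This is a first-order condition on finitely many probabilities. By deciding which cells of a fine grid meet $\mathcal C_n$, we compute a rational $J_n$ within $\delta^n$ of $\max_{\mathcal C_n}J^n$.

Since $\mathcal C\subseteq\mathcal C_n$, we have $J_n+(C+1)\delta^n\ge\max_{\mathcal C}J$. A policy in $\mathcal C_n$ violates Property 1 by at most $4C\delta^n\|w\|_1$. Every limit point of the maximizers thus lies in $\mathcal C$, and the upper bounds converge to $\max_{\mathcal C}J$. For correlated equilibria, fix $w$ and replace the demonstration's regret by zero. ∎

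The set of openings is compact and convex, and it contains the opening of $\tilde\pi$. By Lemma 3, we can enumerate the rational inequalities that hold strictly on it. This proves part 1 of Theorem 1.

### 3.2 Convex Sets as Linear Systems

For the converse, we first replace the enumerating program by finitely many matrices. Evaluating Diophantine polynomials by matrix products is a standard device in automata theory [14].

**Lemma 4.** *From a program for an effectively closed convex $D\subseteq\Delta_m$, one can compute a rational polytope $P\subseteq[-1,1]^d$ containing $0$, rational matrices $T_1,\dots,T_k$, and a rational linear map $\iota$ with the following property. Let $P^*$ be the set of $p\in P$ whose images under all finite products of the $T_j$ lie in $P$. For $x\in\Delta_m$ and $0<\theta\le1$,*
$$x\in D\iff\theta\,\iota(x)\in P^* .$$

*Proof.* Since $\sum_sx_s=1$, each enumerated inequality can be written $\langle c^+-c^-,x\rangle\ge0$ with $c^\pm\in\mathbb N^m$. Apply Lemma 2 to these pairs, obtaining a polynomial $q$ in $k$ variables $n=(c^+,c^-,n')$. Define
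$$p_x(n)=\sum_sx_s\bigl(c^+_s-c^-_s+q(n)^2c^-_s\bigr).$$
At $n\in\mathbb N^k$ with $q(n)\ne0$, every term is nonnegative. At the zeros of $q$, the conditions $p_x(n)\ge0$ are exactly the enumerated inequalities. Hence $x\in D$ if and only if $p_x\ge0$ on $\mathbb N^k$.

Identify the polynomials of degree at most $2\deg q+1$ with their coefficient vectors in $\mathbb R^d$. Let $(T_jp)(n)=\kappa\,p(n+e_j)$ and $\iota(x)=\kappa p_x$. Choose the rational $\kappa>0$ so that the cube $[-1,1]^d$ contains $\iota(\Delta_m)$ and is mapped into itself by each $T_j$. Let $P$ be the part of the cube where the constant coefficient is nonnegative.

The constant coefficients of $\theta\iota(x)$ and its images are positive multiples of the values $p_x(n)$, and every $n\in\mathbb N^k$ occurs. ∎

### 3.3 The Universal Game

A player with zero regret for all $w$ must obtain the same expected features whatever it does. After each deviation, the policy therefore owes that player a particular feature vector. We arrange for this debt to evolve under the matrices of Lemma 4. Sustaining indifference through continuation play is familiar from belief-free equilibria [5].

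*Proof of Theorem 1, part 2.* We use vectors in $\mathbb R^m\times\mathbb R^d\times\mathbb R$, and write $\mathbf 1$ for the all-ones vector.

Player 2 chooses a column. One column is called *audit*. Every other column $b$ has a label $\ell(b)$ between $-\mathbf 1$ and $\mathbf 1$.

| Column $b$ | Label $\ell(b)$ |
|---|---|
| a symbol $s\in\{1,\dots,m\}$ | $0$ |
| a copy $\hat s$ of a symbol | $(e_s-\tilde\sigma,0,0)$ |
| a vertex $p$ of $P$ | $(0,p,0)$ |
| $\oplus$ or $\ominus$ | $\mathbf 1$ or $-\mathbf 1$ |

Player 1 chooses a row $c$. Each row and labeled column have a successor $n(c,b)$, which is zero unless specified below.

| Row $c$ | Successor $n(c,b)$ |
|---|---|
| *idle* | always $0$ |
| $+$ or $-$ | always $\mathbf 1$ or always $-\mathbf 1$ |
| *query* | $(e_s-\tilde\sigma,0,0)$ if $b=s$ |
| *load* | $(0,\iota(e_s),0)$ if $b=\hat s$ |
| $j\in\{1,\dots,k\}$ | $(0,T_jp,0)$ if $b=p$ |

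The features have one further coordinate, so $K=m+d+2$. For labeled columns, let
$$f_1(c,b)=\bigl(\ell(b)-\delta\,n(c,b),\,0\bigr).$$
Let $f_2(c,b)=0$ if $b$ is a symbol, and $f_2(c,b)=-e_K$ for the other labeled columns. In the audit column, both players receive $0$ if the row is idle and $e_K$ otherwise. The set $\Sigma$ consists of the pairs $(\text{idle},s)$. We extend $\ell$ and $n(c,\cdot)$ linearly to distributions over labeled columns.

**Keeping promises.** Consider a policy that always recommends idle and maintains a bounded *promise* $u_t$, with $u_0=0$. It draws the column from a distribution $\beta_t$ with $\ell(\beta_t)=u_t$. After seeing the row $c_t$, it sets $u_{t+1}=n(c_t,\beta_t)$.

Given the history and $c_t$, player 1's expected features in round $t$ are $(u_t-\delta u_{t+1},0)$. Their discounted sum telescopes to zero under every deviation. Against idle, player 2 can obtain only $0$ or $-e_K$ in each round. If the play stays in $\Sigma$, it follows that
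$$\mathrm R_1(\pi|w)=0,\qquad \mathrm R_2(\pi|w)=\frac{\max(0,-w_K)}{1-\delta}\qquad\text{for all }w.\tag{1}$$

The demonstration always recommends idle. It recommends $\oplus$ or $\ominus$ if the previous row was $+$ or $-$, respectively, and otherwise draws a symbol from $\tilde\sigma$. It keeps promises in $\{0,\pm\mathbf 1\}$, so its regrets are given by (1).

**Every process with conditional laws in $D$ occurs.** Follow the process on path, where the promise is zero. After player 1 deviates, keep the promises as follows:

- for $\pm\mathbf 1$, use $\oplus$ or $\ominus$;
- for $(x-\tilde\sigma,0,0)$ with $x\in D$, use $\hat s$ with $s\sim x$;
- for $(0,p,0)$ with $p\in P^*$, use a lottery over vertices of $P$ with mean $p$.

By Lemma 4, every successor is again of one of these forms. After player 2 deviates, continue to recommend idle. This policy satisfies (1), so it preserves quality.

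**No other process occurs.** Let $\pi$ preserve quality. Then $\Phi_1(\pi,g)$ is independent of $g$. Call a history *reachable* if it has positive probability under some deviation of player 1, including obedience. At a reachable history, player 1's expected continuation features do not depend on how it continues. Otherwise, changing a deviation after that history would change $\Phi_1$.

Idling forever makes the last coordinate zero. Playing $+$ must do the same, so audit has probability zero at every reachable history. Let $U$ be the convex hull of the continuation vectors at reachable histories, with this last coordinate omitted. Playing $+$ forever yields at most $(1-\delta)\mathbf 1$ per round, and playing $-$ yields at least $-(1-\delta)\mathbf 1$. Hence $-\mathbf 1\le u\le\mathbf 1$ on $U$.

Take a reachable history with continuation vector $u$ and column marginal $\beta$. Playing row $c$ regardless of the recommendation gives
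$$u=\ell(\beta)-\delta\,n(c,\beta)+\delta u_c\qquad\text{for some }u_c\in U .$$
Row $+$ shows that $u\le\ell(\beta)$, and row $-$ shows the reverse. Therefore
$$u=\ell(\beta)\quad\text{and}\quad n(c,\beta)\in U\ \text{ for every row }c.\tag{2}$$
By linearity, every $u\in U$ has a distribution $\beta$ satisfying (2).

Apply this to a point $(y,p,0)\in U$. Its third component forces $\beta(\oplus)=\beta(\ominus)$, so those labels cancel. Thus $p$ is a convex combination of vertices of $P$ and $0$, and row $j$ gives $(0,T_jp,0)\in U$. By induction, $p\in P^*$.

Next write $\beta(\hat s)=\theta x'_s$ with $x'\in\Delta_m$ and $\theta\in[0,1]$, so that $y=\theta(x'-\tilde\sigma)$. The load row gives $(0,\theta\iota(x'),0)\in U$, and hence $\theta\iota(x')\in P^*$. By Lemma 4, either $\theta=0$ or $x'\in D$. Since $D$ is convex,
$$(y,p,0)\in U\ \Longrightarrow\ \tilde\sigma+y\in D.\tag{3}$$

Finally, player 2 has zero regret for $w=e_K$. Fix an on-path history. Since audit is never recommended on path, obeying is worth at most $-\Pr(\text{the column is not a symbol})$. Auditing from then on is worth at least $\Pr(\text{the row is not idle})$. Both probabilities must vanish, so the next-action law is a distribution $x$ on $\Sigma$. The query row in (2) gives $(x-\tilde\sigma,0,0)\in U$, and (3) gives $x\in D$. ∎

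### 3.4 Entropy and Prediction

In these instances, the unique maximum entropy play consists of independent draws from the maximum entropy point of $D$.

**Corollary 1.** *A real number equals $H^*$ for some instance if and only if it is nonnegative and upper semicomputable. Two players suffice. In some two-player instance, both $H^*$ and the maximum entropy opening are uncomputable.*

*Proof.* Necessity is Lemma 3. Given such a number $h$, choose $m$ with $\log m>h$. Let $x_\theta=(1-\theta)e_1+\theta\mathbf 1/m$. On $[0,1]$, the function $H(x_\theta)$ is computable and strictly increasing, so it equals $h$ at a unique $\theta^*$.

We can enumerate the rationals $\theta$ with $H(x_\theta)>h$. Hence $D=\{x_\theta:0\le\theta\le\theta^*\}$ is effectively closed. Apply Theorem 1 with $\tilde\sigma=e_1$. If $h$ is uncomputable, so is $x_{\theta^*}$. ∎

One might hope to obtain the guarantee of Lemma 1 without computing the maximum entropy point. This also fails.

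**Corollary 2.** *Consider any algorithm that outputs a rational first-round forecast on every instance. For each $m$, there is a two-player instance in which the maximum entropy opening has log-loss $\log2$ against every quality-preserving opening, while the algorithm has log-loss at least $\log m$ against one of them.*

*Proof.* Use symbols $0,\dots,m$ and $\tilde\sigma=e_0$. The construction above produces an instance from any enumerating program. By the recursion theorem, there is a program that builds its own instance, runs the algorithm on it, and selects a least likely symbol $j\ge1$. It then lists the inequalities of the segment $D=[e_0,e_j]$. The algorithm assigns probability at most $1/m$ to $j$. ∎

## 4 Known Utilities

The construction above uses threats that must work for many utility functions at once. We now show that known utilities and credible threats have similar power. A *convex body* is a compact convex set with nonempty interior.

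**Theorem 2.** *A convex body $D\subset\mathbb R^m$ is the projection of $V$ onto the first $m$ players, for some repeated game with rational payoffs, if and only if it is effectively closed. The game can be chosen so that $V_{\rm pure}$ also projects onto $D$. Its number of players depends on $D$.*

**Theorem 3.**

1. *There is a three-player game in which membership of a rational vector in $V_{\rm pure}$, in $V$, or in any set between them is undecidable.*
2. *For some $\varepsilon>0$ depending on $\delta$, no algorithm approximates the largest total payoff in $V$, or in $V_{\rm pure}$, within $\varepsilon$ for all three-player games with rational payoffs in $[-1,1]$ and a pure stage equilibrium.*
3. *No algorithm approximates $H^*$ within a fixed additive constant on all instances with three players and one feature.*

For two players, $V_{\rm pure}$ has at most $3|\mathcal A|$ extreme points [3] and is the largest bounded self-generating set [2]. Membership thus amounts to lying in some self-generating polygon with that many vertices, which Tarski's procedure decides. So three players is optimal for $V_{\rm pure}$.

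### 4.1 Offer Games

**Definition 6.** *An **offer game** has a finite set of offers $e$, each with a rational reward vector $r_e$ and threshold vector $c_e$. Each player names an offer or quits. If all name $e$, the payoff is $r_e$. Every other joint-action is a **breakdown**, in which*

- *a player who names an offer receives $-M$, or $-2M$ if all the others quit;*
- *a quitter $i$ receives $r_{e,i}+\delta c_{e,i}+\delta\tau$ if all the others name $e$, and $-(1-\delta)\tau$ otherwise.*

We take $\tau>0$ with $r_{e,i}+\delta c_{e,i}\ge-\tau$ for all $e$ and $i$. Quitting forever then guarantees $-\tau$. We take $M$ large relative to $\tau$ and the other payoffs. We may also add *bystanders*, who have one action, face no threshold, and receive zero in a breakdown.

An *outcome of $e$* is a vector $r_e+\delta v'$ with $v'\in V$ and $v'\ge c_e$. A *breakdown outcome* is the payoff of a breakdown plus $\delta v'$, for any $v'\in V$. In both cases we call $v'$ the continuation.

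**Lemma 5.** *For sufficiently large $M$:*

1. *Every point of $V$ is a convex combination of outcomes. An offer with no outcome is never recommended on the path of a correlated equilibrium.*
2. *Suppose $U$ is bounded and each of its points is a convex combination of vectors $r_e+\delta v'$ with $v'\in U$ and $v'\ge c_e$. Then $U\subseteq V_{\rm pure}$.*

*Proof.* For part 1, suppose player $i$ is recommended $e$, and compare obeying with quitting forever. If the recommendation is unanimous, obeying gains at most $\delta(v'_i-c_{e,i})$. Otherwise, obeying is strictly worse, since $M$ is large and the largest stage payoff does not depend on $M$. So whenever anyone may be recommended $e$, unanimity on $e$ has positive probability, and its continuation satisfies $v'\ge c_e$. Now decompose the payoff by the first joint-action.

For part 2, select offers and continuations by public lottery. After any deviation, everyone quits forever, which is a stage equilibrium. Quitting against $e$ is worth $r_{e,i}+\delta c_{e,i}$, which is no more than obeying. Naming another offer is worth less. ∎

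### 4.2 Many Players

We force a continuation to average points from several prescribed sets by marking each set with a flag coordinate. This is the Cayley trick of polyhedral geometry [9].

*Proof of Theorem 2.* Necessity follows from Lemma 3. For sufficiency, translate by a rational vector so that $[-2\varepsilon/\delta,2\varepsilon/\delta]^m\subseteq D$ for some rational $\varepsilon\in(0,1]$. Cover $D$ by finitely many rational cubes $x_\omega+[-\varepsilon,\varepsilon]^m$. Apply Lemma 4 in barycentric coordinates on a rational simplex containing these cubes, so that $\iota$ is affine.

**Rules.** A rule $\omega$ has $r$ other rules as children, and a polytope $\Gamma_\omega$ of tuples $(p;q_1,\dots,q_r)$. There are two kinds.

- There are $k+1$ *checkers*. Each has the other $k$ as children, with polytope $\{(p;T_1p,\dots,T_kp):p\in P\}$.
- There is a *root* for each cube. Its child is the first checker, and its polytope is $\{(p;\iota(x_\omega+p)):p\in[-\varepsilon,\varepsilon]^m\}$.

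We track a vector $\xi$ with a slot $\mathbb R^d$ for each checker and one slot $\mathbb R^m$ shared by the roots. It also has two flag coordinates per rule, with unit vectors $\mathrm{call}_\omega$ and $\mathrm{stock}_\omega$. Write $[p]_\omega$ for $p$ placed in the slot of $\omega$, and set $x_\omega=0$ for checkers.

**Players.** Each coordinate of $\xi$ has two players, whose rewards are that coordinate and its negative. Thresholds can then confine the continuation to any rational box. The first $m$ players are bystanders whose rewards copy the root slot.

All our boxes fix the flags exactly. The rewards of a pair of players sum to zero under an offer, and to a negative number in a breakdown when $M$ is large. A continuation that meets such a threshold therefore involves no breakdowns, and it is described by a vector $\xi$.

**Offers.** Each vertex of $\Gamma_\omega$ gives a *stock offer* with reward $(1-\delta)\xi^*$ and box $\{\xi^*\}$, where
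$$\xi^*=\mathrm{stock}_\omega+\tfrac{r+1}{\delta}[p]_\omega-\sum_j[q_j]_{\text{child }j}.$$
Its only outcome is $\xi^*$. Each rule also has a *call offer*. Put
$$\varphi=\tfrac1{r+1}\Bigl(\mathrm{stock}_\omega+\sum_j\mathrm{call}_{\text{child }j}\Bigr).$$
The reward is $\mathrm{call}_\omega+[x_\omega]_\omega-\delta\varphi$, and the box is $\{\varphi+[p/\delta]_\omega:\|p\|_\infty\le1\}$. Its outcomes have the form $\mathrm{call}_\omega+[x_\omega+p]_\omega$. Let $C_\omega$ be the convex set of vectors $p$ that occur.

**The projection lies in $D$.** Decompose the continuation of a call into outcomes. The flags force weight $1/(r+1)$ on the stock offers of $\omega$, and the same weight on the call of each child. Comparing slots gives $(p;q_1,\dots,q_r)\in\Gamma_\omega$ with $q_j\in C_{\text{child }j}$.

The union of the checkers' sets is thus contained in $P$ and invariant under every $T_j$, so it lies in $P^*$. By Lemma 4, every outcome of a root call projects into $D$. Root stock outcomes project into $[-2\varepsilon/\delta,2\varepsilon/\delta]^m$, and checker outcomes project to $0$.

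The projection $X$ of $V$ therefore satisfies $X\subseteq\operatorname{conv}(D\cup\delta X)$. Since $0\in D$, the largest distance from a point of $X$ to $D$ is at most $\delta$ times itself. Hence $X\subseteq D$.

**All of $D$ is attained.** Let $U$ be the convex hull of the stock points and the points $\mathrm{call}_\omega+[x_\omega+p]_\omega$. Here $p\in P^*$ for a checker, while $\|p\|_\infty\le\varepsilon$ and $x_\omega+p\in D$ for a root. The averages just described supply the required continuations inside $U$. Lemma 5 gives $U\subseteq V_{\rm pure}$. ∎

### 4.3 Three Players

Three dimensions leave no room for flags. Instead, we assign the states of a machine to different places on the rim of a polygon. At each place, a small parabolic arc stores one real register.

**The machine.** Let $\alpha=(k+1)/k$ and $\beta=(k+2)/(k+1)$, with $k\ge4$ so large that $\delta^3\alpha^4<1$. These numbers are multiplicatively independent, and $\alpha^2+\alpha^{-4}<2$. Fix the two-counter program from Section 2.3, and give its counters the bases $\alpha$ and $\beta$.

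A *move* $(s,\rho,s')$ takes the configuration $(s,t)$ to $(s',\rho t)$. Each move is marked left, right or both. Let $S$ range over the nonempty subsets of $S_0=\{\alpha,\beta\}$.

- Each $S$ is a *checking state*. It has moves $(S,\rho,S)$ for $\rho\in S$, marked both left and right.
- Each pair $(l,S)$, with $l$ an instruction, is a *control state*. Its only right move has multiplier $\alpha^2$ and leads to $S$.
- If $l$ increments the counter with base $b$, the left move has multiplier $1/b$ and leads to $(l',S_0)$, where $l'$ is the next instruction.
- If $l$ tests and decrements that counter, there are two left moves. One has multiplier $b$ and leads to $(l',S_0)$. The other has multiplier $1$ and leads to $(l'',S_0\setminus\{b\})$, where $l''$ is the instruction for a zero counter.
- A halting instruction has no left move.

We add a *goal* state with no moves.

Call a set of configurations *viable* if its registers are bounded and each member either is a checking configuration $(S,1)$, or has both a left and a right move into the set. Put $t_{mn}=\alpha^{-2-m}\beta^{-n}$ and $s_0=(l_0,S_0)$, where $l_0$ is the first instruction.

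**Lemma 6.** *For $m,n\ge0$, the configuration $(s_0,t_{mn})$ lies in a viable set if and only if the program runs forever from counters $(m,n)$. In that case the registers can be taken in $(0,1]$.*

*Proof.* Checking moves multiply by at least $\beta$. So $(S,t)$ with $t>0$ lies in a viable set exactly when $1/t$ is a possibly empty product of elements of $S$. The right move of $(l,S)$ thus certifies that both counters are nonnegative, and that any counter whose base is missing from $S$ is zero.

At a test, only the correct left move can therefore stay in a viable set. Such a set contains the whole run, which cannot halt. Conversely, an infinite run together with its checks is viable. ∎

**Nodes.** Split each move $(s,\rho,s')$ into three *steps* $s\to x_1\to x_2\to s'$, with multipliers $\rho,1,1$. The states and the new *relays* $x_1,x_2$ are the *nodes*. Each node $x$ has a player $i(x)$ and vectors $\lambda_x,\nu_x$. Writing $\lambda=\lambda_s$ and $\lambda'=\lambda_{s'}$, these are as follows.

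| Node | $i(x)$ | $\lambda_x$ | $\nu_x$ |
|---|---|---|---|
| $s$ | 1 | $(\lambda_1,\lambda_2,\lambda_3)$ | $(1,1,1)$ |
| $x_1$ | 2 | $(\delta^{-2}\lambda'_1,\ \delta\rho^2\lambda_2,\ \delta\rho^2\lambda_3)$ | $(\delta^{-2},\delta\rho,\delta\rho)$ |
| $x_2$ | 3 | $(\delta^{-1}\lambda'_1,\ \delta^{-1}\lambda'_2,\ \delta^2\rho^2\lambda_3)$ | $(\delta^{-1},\delta^{-1},\delta^2\rho)$ |

Choose rational $\lambda_s$ near $(1,2,4)$. If they are near enough, then $\lambda'_j>\delta^3\rho^2\lambda_j$ for every move and every $j$. Also, $\lambda_x$ and $\nu_x$ are linearly independent on the two coordinates other than $i(x)$. For each step $x\to y$ with multiplier $\rho$, the table gives
$$\rho^{-2}(\lambda_y+2\rho t\,\nu_y)-\delta(\lambda_x+2t\,\nu_x)=\mu(t)\,e_{i(x)},\tag{4}$$
where $\mu$ is affine and $\mu(0)>0$.

We can also ensure that $\det(\lambda_x,\lambda_y,\mathbf 1)\ne0$ for distinct nodes. To see this, treat $\lambda_s=(X_s,Y_s,Z_s)$ as variables. With $\kappa=\delta^3\rho^2<1$, the three kinds of vector are proportional to
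$$(X_s,Y_s,Z_s),\qquad(X_{s'},\kappa Y_s,\kappa Z_s),\qquad(X_{s'},Y_{s'},\kappa Z_s).$$
The determinant is a sum of three minors with no common monomials. It vanishes identically only if the two vectors have the same variables and coefficients, that is, only if $x=y$. A generic rational choice therefore works.

The projections of the $\lambda_x$ onto the plane $\Pi=\{v:v_1+v_2+v_3=0\}$ now have distinct directions. Choose rational $p_x\in\Pi$ near the corresponding unit vectors. For each state choose a short nonzero rational $d_s\perp\lambda_s,\nu_s$, so that $d_s\in\Pi$. For some $\zeta>0$,
$$\lambda_x\cdot(p_y-p_x)\le-\zeta,\qquad\lambda_x\cdot(p_s\pm d_s-p_x)\le-\zeta\qquad(y\ne x,\ s\ne x).\tag{5}$$

**Arcs.** Let $\gamma_x(t)$ be the unique point that agrees with $p_x$ in coordinate $i(x)$ and satisfies
$$\nu_x\cdot(\gamma_x(t)-p_x)=t,\qquad\lambda_x\cdot(\gamma_x(t)-p_x)=-t^2 .$$
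For a step $x\to y$, put $\gamma_{xy}(t)=p_y+(\gamma_x(t)-p_x)/\delta$. By (4), the difference $\gamma_{xy}(t)-\gamma_y(\rho t)$ is orthogonal to both $\lambda_y$ and $\nu_y$.

Let $\eta\in(0,1]$ be a small rational, to be fixed last. There is a rational $B$, independent of $\eta$, such that this difference and $\gamma_{xy}(t)-p_y$ have length at most $B\eta$ for $0\le t\le\eta$. For each relay $y$, choose a rational $d_y\perp\lambda_y,\nu_y$ of length between $B\eta$ and $2B\eta$. For small $\eta$, every step then satisfies
$$\gamma_{xy}(t)\in\gamma_y(\rho t)+[-1,1]\,d_y\qquad(0\le t\le\eta).\tag{6}$$

**Offers.** Put $v^{mn}=\gamma_{s_0}(\eta t_{mn})$. Each offer is located at a node and has a target node.

| Offer | Node | Target | Reward | Threshold |
|---|---|---|---|---|
| step $x\to y$ | $x$ | $y$ | $p_x\pm d_x-\delta p_y$ | $p_y-B\eta(\mathbf 1-e_{i(x)})$ |
| final | checking state $s$ | $s$ | $(1-\delta)\gamma_s(\eta)\pm d_s$ | $\gamma_s(\eta)$ |
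| gate | goal | $s_0$ | $p_{\rm goal}+d_{\rm goal}-\delta v^{mn}$ | $v^{mn}$ |

A step from a state uses $+$ for a left move and $-$ for a right move. Relay steps and final offers come with both signs. Call an offer left or right according to its sign. The game may contain any number of copies of the gate, including none.

Choose $\tau$ and then $M$ so large that Lemma 5 applies and every breakdown payoff $u$ satisfies
$$\mathbf 1\cdot u\le0,\qquad\lambda_x\cdot u\le(1-\delta)(\lambda_x\cdot p_x-\zeta)\quad\text{for all }x.\tag{7}$$
This is possible because each $\lambda_x$ is positive. These choices, and all constants hidden in $O(\cdot)$ below, are independent of $\eta$, $m$, $n$ and the number of gates.

**Lemma 7.** *For sufficiently small $\eta$, the following hold. If the program runs forever from $(m,n)$, then $v^{mn}\in V_{\rm pure}$. If some $v\in V$ satisfies $v\ge v^{mn}$, then the program runs forever.*

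*Proof.* Suppose the program runs forever. Take a viable set from Lemma 6, and add the relay configurations along the moves that witness viability. Let $U$ be the union of the segments $\gamma_x(\eta t)+[-1,1]d_x$ over these configurations.

At a configuration $(S,1)$, each endpoint is generated by a final offer with the midpoint as continuation. Every other endpoint is generated by a step offer with continuation $\gamma_{xy}(\eta t)$. This continuation meets the threshold, and it lies in $U$ by (6). Lemma 5 gives $U\subseteq V_{\rm pure}$.

We prove the second statement in four steps.

*Step 1: outcomes are localized.* Every stage payoff has coordinate sum at most $O(\eta)$, so the same holds on $V$. Every threshold $c$ has sum at least $-O(\eta)$. Thus $v\in V$ and $v\ge c$ imply $v-c=O(\eta)$, and the same holds for $c=v^{mn}$.

Call $v\in V$ *close to $y$* if $\|v-p_y\|\le B'\eta$. For a suitable constant $B'$, the continuation of each offer is close to its target, and any $v\ge v^{mn}$ in $V$ is close to $s_0$. Outcomes of offers at $x$ lie within $O(\eta)$ of $p_x\pm d_x$, according to their sign.

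*Step 2: close points use both sides.* Fix $x$ and define
$$L_{x,t}(v)=(\lambda_x+2t\nu_x)\cdot(v-p_x)-t^2 .$$
Call an outcome *foreign* unless it comes from an offer at $x$. Outcomes at $x$ have $L_{x,0}=O(\eta)$. Outcomes at other nodes have $L_{x,0}\le-\zeta+O(\eta)$, by (5). Breakdown outcomes have $L_{x,0}\le-(1-\delta)\zeta+\delta\sup_VL_{x,0}$, by (7). Lemma 5 now gives $\sup_VL_{x,0}\le O(\eta)$. For small $\eta$ and $t=O(\eta)$, it follows that
$$L_{x,t}\le-(1-\delta)\zeta/2\quad\text{on every foreign outcome.}\tag{8}$$

If $v$ is close to $x$, then $L_{x,0}(v)=O(\eta)$, so foreign outcomes have total weight $O(\eta)$ in its decomposition. If $x$ is a state, $d_x$ is a fixed nonzero vector. Left and right outcomes must then each have weight $\tfrac12+O(\eta)$. In particular, no point is close to a state that lacks one of the two sides.

*Step 3: close points do not rise above the parabola.* Let
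$$Q_x(v)=\lambda_x\cdot(v-p_x)+\bigl(\nu_x\cdot(v-p_x)\bigr)^2,$$
so that
$$L_{x,t}(v)=Q_x(v)-\bigl(t-\nu_x\cdot(v-p_x)\bigr)^2.\tag{9}$$
For $t=O(\eta)$ we have $\mu(t)>0$. By (4) and the threshold of player $i=i(x)$, a step outcome $z$ with continuation $v'$ satisfies
$$L_{x,t}(z)=\rho^{-2}L_{y,\rho t}(v')-\mu(t)(v'_i-p_{y,i})\le\rho^{-2}L_{y,\rho t}(v').\tag{10}$$
A final outcome satisfies
$$L_{s,t}(z)=-(1-\delta)(t-\eta)^2+\delta L_{s,t}(v').\tag{11}$$

Let $E$ be the supremum of $0$ and the values $Q_s(v)$, over states $s$ and points $v$ close to $s$. It is finite. For $v$ close to a node $x$, take $t=\nu_x\cdot(v-p_x)$, so that $Q_x(v)=L_{x,t}(v)$, and decompose $v$ into outcomes.

By (8) and (10), $Q_x(v)\le E$ at second relays, and then at first relays. At a control state, left outcomes have $L_{s,t}\le\alpha^2E$ and right outcomes have $L_{s,t}\le\alpha^{-4}E$. At a checking state, both kinds have $L_{s,t}\le\max(\beta^{-2},\delta)E$. Step 2 gives
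$$E\le\Bigl(\max\Bigl\{\tfrac{\alpha^2+\alpha^{-4}}2,\ \beta^{-2},\ \delta\Bigr\}+O(\eta)\Bigr)E .$$
For small $\eta$ the factor is below one, so $E=0$. Thus $Q_x\le0$ at every point close to $x$, for every node.

*Step 4: touching the parabola certifies viability.* Call $(x,t)$ *attained* if $L_{x,t}(v)\ge0$ for some $v$ close to $x$. By (9) and Step 3, this forces $t=\nu_x\cdot(v-p_x)=O(\eta)$. By (8), (10) and (11), all outcomes have $L_{x,t}\le0$. Those with positive weight in $v$ must therefore have $L_{x,t}=0$, and none is foreign.

For a step outcome, (10) shows that $(y,\rho t)$ is attained. For a final outcome, (11) shows that $t=\eta$. Since both sides occur at a state, the configurations $(s,t/\eta)$ with $(s,t)$ attained form a viable set.

Finally, let $v\in V$ satisfy $v\ge v^{mn}$. The coefficients of $L_{s_0,\eta t_{mn}}$ are positive, and it vanishes at $v^{mn}$. So $(s_0,\eta t_{mn})$ is attained, and Lemma 6 applies. ∎

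*Proof of Theorem 3.* Part 1 is Lemma 7 for the game with no gate.

For part 2, include one gate. If the program runs forever, then $p_{\rm goal}+d_{\rm goal}\in V_{\rm pure}$, and $L_{{\rm goal},0}$ vanishes there. If it halts, the gate has no outcome, so (8) gives $L_{{\rm goal},0}\le-(1-\delta)\zeta/2$ on all of $V$. Multiplying each player's payoffs by the corresponding entry of $\lambda_{\rm goal}$ turns this into a fixed gap in total payoff. The payoffs are bounded uniformly in $(m,n)$, so a fixed rescaling puts them in $[-1,1]$.

For part 3, include $r$ copies of the gate and use each player's payoff as its only feature. The demonstration always recommends quitting. Its regret is $0$ at $w=1$ and $2M/(1-\delta)-\tau$ at $w=-1$. Every quality-preserving policy is therefore a correlated equilibrium for $w=1$.

If the program halts, no gate is recommended on path. Then $H^*\le3\log n_0$, where $n_0$ is the fixed number of other actions per player.

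Otherwise, consider the equilibrium that opens with a uniformly random gate, and let $v$ be its payoff. For large $M$, a deviator receives at least $-M$ in the first round and at least $-2M$ in each later round. Its regret at $w=-1$ is thus at most $v_i-M+2M/(1-\delta)$. This is at most the demonstration's regret once $M\ge v_i+\tau$. Regret is positively homogeneous in $w$, so this policy preserves quality, and $H^*\ge(1-\delta)\log r$. Taking $r$ large separates the two cases by any desired constant. ∎

## 5 Conclusion and Future Work

Repeating a matrix game changes the predictions allowed by quality preservation from a polytope to an essentially arbitrary effectively closed convex set. The maximum entropy can be any nonnegative upper semicomputable number. Repeated games are one-state stochastic games, so no algorithm solves the exact inverse problem for infinite-horizon stochastic games. With known utilities and three players, iterative methods for equilibrium payoffs admit no computable stopping rule that guarantees a prescribed distance from the true set.

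Our instances are specially constructed, and the results depend on exact constraints and an infinite horizon. For any $\varepsilon>0$, the search in Lemma 3 finds a policy with entropy at least $H^*-\varepsilon$ whose regrets exceed the demonstration's by at most $\varepsilon\|w\|_1$. The complexity of this relaxed problem remains to be determined. We also do not know whether a number of features independent of $D$ and $m$ suffices in Theorem 1.
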